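# Minimizing Strategy Templates for Stochastic Games: Near-Linear Inapproximability and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *strategy template* describes a family of controllers by prohibited edges, co-live edges, and live-groups. Phalakarn, Pruekprasert, and Hasuo asked how to construct a smallest template that is exactly as permissive as a given one. We determine how well this can be done in polynomial time. For games with $m$ edges and every $\varepsilon>0$, it is NP-hard to distinguish templates that can be compressed to size $m^{1+\varepsilon}$ from templates that cannot be compressed below $m^{2-\varepsilon}$. This already holds for conflict-free compositions of the Büchi templates produced by their algorithms. Conversely, we give a $2m$-approximation for all templates and all stochastic games, which is optimal up to $m^{\varepsilon}$ unless $\mathsf P=\mathsf{NP}$. The threshold for the number of live-groups is also linear, even in Markov decision processes. If differences of probability zero are ignored, the threshold for the number of live-groups in Markov decision processes drops to $\sqrt m$. The same method gives the threshold $\sqrt n$ for minimizing the number of Streett or Rabin pairs over a fixed $n$-state transition graph.

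**Keywords:** stochastic game, strategy template, permissive controller, minimization, hardness of approximation

## 1. Introduction

In game-based control, a controller and its environment move a token through a graph, and a winning strategy serves as a correct controller. *Stochastic games* add random moves to this model. A single strategy leaves no room to react when an actuator fails or a requirement is added. It is therefore useful to store a *strategy template*, a list of local constraints that many strategies satisfy.

This flexibility costs memory. Templates are composed by accumulating their constraints, so they grow with each new requirement, even when the set of permitted behaviors has a short description. One would like to compress a template without changing what it permits. We study how far an efficient algorithm can go in this direction.

### 1.1. Related Works

Strategy templates are due to Anand et al. [1, 2]. Phalakarn, Pruekprasert, and Hasuo [3] extended them to stochastic games. They defined the permissiveness and the size of a template, and gave a three-vertex example of equally permissive templates with different sizes. They left open the construction of a smallest template with a given language [3, Sect. 5.2]. Later work treats quantitative objectives [4, 5], concurrent games [6], and runtime shields [7]. The shields keep a counter for each live-group, so the number of live-groups is also a relevant cost. We know of no earlier hardness result or approximation guarantee for template minimization.

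The closest results concern acceptance conditions, since a live-group is a special Streett pair. Casares and Mascle [8] proved that the number of Rabin or Streett pairs of a condition can be minimized in polynomial time, and that the problem is NP-complete over a given automaton. Graph coloring is used as a source of hardness there and in Casares's work on minimizing Rabin automata [9]. These results do not settle the question for templates. A live-group may contain only controller edges, those edges determine when it is triggered, and each of them counts towards the size.

Live-groups also resemble Horn implications. The number of distinct bodies of a pure Horn formula can be minimized efficiently [10, 11]. With $t$ variables, the number of literals can be approximated within $\binom t2$ [12], and is NP-hard to approximate within $2^{\log^{1-o(1)}t}$ [13]. The greedy rule in our algorithm comes from this line of work and from [8].

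### 1.2. Contributions

Let $n$ and $m$ be the numbers of vertices and edges, and let $\varepsilon>0$ be arbitrary. All algorithms run in polynomial time.

1. We prove that the size of a smallest equivalent template, and the least number of live-groups, are NP-hard to approximate within $m^{1-\varepsilon}$. The hard games have $m\le 5n$. They can be taken to be either non-stochastic two-player games or Markov decision processes (MDPs). In the two-player case, the hard templates are outputs of the construction and composition algorithms of [3]. (Sect. 3)
2. We approximate the size within $2m$ and the number of live-groups within $n$, for arbitrary templates and stochastic games. (Sect. 4)
3. For MDPs, with equivalence taken up to probability zero, we approximate the number of live-groups within $2\sqrt m$. The ratio $m^{1/2-\varepsilon}$ is NP-hard even in one-player games. (Sects. 3 and 5)
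4. We express the least number of Streett pairs over a fixed graph as the chromatic number of an efficiently computable graph. It can be approximated within $\sqrt n$, while $n^{1/2-\varepsilon}$ is NP-hard. This sharpens the NP-completeness result of [8]. (Sect. 6)

The linear lower bound uses the fact that a template cannot mention moves of the environment. A sparse network of such moves can therefore prevent quadratically many pairs of live-groups from being merged.

## 2. Preliminaries

### 2.1. Stochastic Games and Strategy Templates

The first two definitions follow [3].

**Definition 1 (Stochastic Game).** A *stochastic game (SG)* $G=(V,E,(V_\square,V_\bigcirc,V_\triangle))$ is a finite directed graph whose vertices are divided among the players Even ($\square$), Odd ($\bigcirc$), and Random ($\triangle$). Every vertex has a successor. The game is an *MDP* if $V_\bigcirc=\emptyset$, and a *one-player game* if $V=V_\square$.

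The owner of the current vertex chooses the next edge. Random chooses uniformly, and the other players use strategies that may be randomized and history-dependent. Put $n=|V|$ and $m=|E|$, so that $n\le m$. We write $\mathrm{Out}(v)$ for the edges leaving $v$, $E_\square$ for the edges leaving $V_\square$, and $\mathrm{src}(A)$ for the sources of the edges in $A$. A *group* is a subset of $E_\square$.

**Definition 2 (Strategy Template).** A *template* $T=(P,\mathbb L,C)$ consists of sets $P,C\subseteq E_\square$ of *prohibited* and *co-live* edges, and a set $\mathbb L$ of groups, called its *live-groups*. An infinite path *satisfies* $T$ if

- it never uses an edge of $P$,
- it uses edges of $C$ finitely often, and
- for each $L\in\mathbb L$, if it visits $\mathrm{src}(L)$ infinitely often, then it uses edges of $L$ infinitely often.

The *(overall) size* of $T$ is $|T|=|P|+\sum_{L\in\mathbb L}|L|+|C|$.

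A template is *conflict-free* if every vertex has an outgoing edge outside $P\cup C$, and every source of a live-group has such an edge in that group. This always holds when $P=C=\emptyset$.

**Definition 3 (Equivalence).** Two templates are *equivalent* if the same infinite paths of $G$ satisfy them. They are *almost-surely equivalent* if, from every vertex and under every pair of strategies, the set of paths satisfying exactly one of them has probability zero.

The first notion is the equal permissiveness of [3]. We refer to the two notions as the *exact mode* and the *almost-sure mode*. They coincide when $V_\triangle=\emptyset$, because every path is then the unique outcome of some pair of strategies. Given $G$ and $T$, the minimization problem asks for an equivalent template of least size, or with the fewest live-groups.

### 2.2. Cycles and End Components

**Definition 4 (Accepted Cycle).** A *cycle* is a nonempty set $F\subseteq E$ that forms a strongly connected graph. It need not be simple, and its vertex set is $\mathrm{src}(F)$. It *violates* a group $L$ if
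$$\mathrm{src}(F)\cap\mathrm{src}(L)\neq\emptyset\qquad\text{and}\qquad F\cap L=\emptyset .$$
A template $(P,\mathbb L,C)$ *accepts* $F$ if $F$ avoids $P\cup C$ and violates no group of $\mathbb L$.

An *end component* is a cycle that contains $\mathrm{Out}(v)$ for each of its Random vertices $v$. We call all cycles *admissible* in the exact mode, and only end components in the almost-sure mode. If two admissible cycles share a vertex, their union is an admissible cycle. Any group violated by the union is violated by one of the two.

**Lemma 5.** *The following hold in either mode.*

*(a) Equivalent templates accept the same admissible cycles.*

*(b) Templates with the same prohibited edges and the same accepted admissible cycles are equivalent.*

*(c) A template equivalent to $(\emptyset,\emptyset,\emptyset)$ has no prohibited edge.*

*Proof.* The edges used infinitely often by a path form a cycle. The path satisfies a template exactly when it avoids $P$ and this cycle is accepted. Under any strategies, this cycle is an end component with probability one. This proves (b).

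For (a), consider the paths that stay in a cycle $F$ and use each of its edges infinitely often. They satisfy a template exactly when it accepts $F$. Such paths exist. If $F$ is an end component, they have probability one when the play starts on $F$ and both players choose uniformly among the edges of $F$.

For (c), Even can take any prohibited edge as the first move of a play. ∎

Next we recall the standard decomposition for Streett conditions [14, 15].

**Lemma 6.** *Given $A\subseteq E$ and a set $\mathbb M$ of groups, consider the admissible cycles in $A$ that violate no group of $\mathbb M$. The set $\mathrm{Max}(A,\mathbb M)$ of inclusion-maximal such cycles is computable in polynomial time.*

*Proof.* Call these cycles good. Starting from $A$, apply the following deletions until none applies.

- Delete an edge that lies on no cycle of the remaining graph.
- In the almost-sure mode, delete all edges leaving a Random vertex that lacks one of its outgoing edges.
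- If the edge set $Q$ of a strongly connected component violates $L\in\mathbb M$, delete the edges of $Q$ with source in $\mathrm{src}(L)$.

No edge of a good cycle is ever deleted. For the third rule, this is because a cycle through a deleted edge lies in $Q$ and so violates $L$. At the end, every component containing an edge is good. These components form $\mathrm{Max}(A,\mathbb M)$. ∎

### 2.3. Graph Coloring

We write $\chi$ for the chromatic number. Our reductions start from Zuckerman's derandomization of a theorem of Feige and Kilian.

**Theorem 7 ([16, 17]).** *For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $h$-vertex graphs $H$ with $\chi(H)\le h^{\delta}$ from those with $\chi(H)\ge h^{1-\delta}$.*

We may assume that $h$ is large. By adding a universal vertex and adjusting $\delta$, we may also assume that $H$ has no isolated vertex.

The *OR-square* $H\vee H$ has vertex set $V(H)^2$. Vertices $(i_1,i_2)$ and $(j_1,j_2)$ are adjacent if $i_1j_1\in E(H)$ or $i_2j_2\in E(H)$. The following estimate is standard.

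**Lemma 8.** $\chi(H)^2/(1+\ln h)\le\chi(H\vee H)\le\chi(H)^2$.

*Proof.* Coloring each coordinate gives the upper bound. For the lower bound, project the classes of an optimal coloring of $H\vee H$ to the first coordinate. Each projection is independent in $H$. Each vertex $u$ lies in at least $\chi(H)$ of them, because $\{u\}\times V(H)$ induces a copy of $H$. Hence the fractional chromatic number satisfies $\chi_f(H)\le\chi(H\vee H)/\chi(H)$. Lovász's inequality $\chi(H)\le(1+\ln h)\chi_f(H)$ [18] completes the proof. ∎

We also use *first-fit coloring*, which gives each vertex in turn the least available color. Any two of its color classes are joined by an edge. So if it uses $c$ colors, the graph has at least $c(c-1)/2$ edges.

## 3. Hardness of Template Minimization

This section works in the exact mode.

### 3.1. Constructing Games and Templates from Graphs

Let $H$ be a graph on $h$ vertices, none of them isolated. We construct two games. Each encodes a graph $\Gamma$ with vertex set $J$ and adjacency relation $\sim$. Put $N=|J|$.

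Both games have an Even vertex $s$ whose only edge is a self-loop. For each $i\in J$, they have an Even vertex $x_i$, a vertex $y_i$, and the edges
$$(x_i,x_i),\qquad e_i=(x_i,s),\qquad a_i=(x_i,y_i),\qquad (y_i,x_i).$$

**The one-player game $G_1(H)$.** Here $\Gamma=H$. Each $y_i$ belongs to Even. It also has a self-loop and an edge to $x_j$ for every $j\sim i$. Thus $m=5h+2|E(H)|+1\le6h^2$.

**The sparse game $G_2(H)$.** Here $\Gamma=H\vee H$ and $N=h^2$. We add *relay vertices* $p_{t,u}$ and $q_{t,u}$ for $t\in\{1,2\}$ and $u\in V(H)$. For $t\in\{1,2\}$, we add the edges
$$y_i\to p_{t,i_t}\ \ (i\in J),\qquad p_{t,u}\to q_{t,w}\ \ (u,w\text{ adjacent in }H),\qquad q_{t,j_t}\to x_j\ \ (j\in J).$$
The vertices $y_i$ and the relay vertices all belong to Odd, or all belong to Random. This choice does not affect the exact mode. We have $n=2N+4h+1$ and $m=8N+4|E(H)|+1$, so
$$8N\le m\le 10N\le 5n. \tag{1}$$

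A *link* from $i$ to $j\ne i$ is a path from $y_i$ to $x_j$ whose inner vertices, if any, are relay vertices. In both games, such a link exists exactly when $i\sim j$. An infinite path can leave $\{x_i,y_i\}$ only through $e_i$ or a link.

For $I\subseteq J$, define
$$L_I=\{e_j: j\in J\}\cup\{a_j: j\in J\setminus I\}.$$
The sources of $L_I$ are all the vertices $x_j$, and $|L_I|\le 2N$. In both games, the template to be minimized is
$$T_\Gamma=\bigl(\emptyset,\ \{L_{\{i\}}:i\in J\},\ \emptyset\bigr).$$
Call a cycle *local at $i$* if it visits $x_i$ and stays in $\{x_i,y_i\}$. Call it *local* if it is local at some $i$.

**Lemma 9.** *The template $T_\Gamma$ accepts exactly the non-local cycles. It has an equivalent template with $P=C=\emptyset$, with $\chi(\Gamma)$ live-groups, and of size at most $2N\chi(\Gamma)$.*

*Proof.* Let $I$ be independent in $\Gamma$. Every cycle local at some $i\in I$ violates $L_I$. We show that every cycle $F$ violating $L_I$ is local.

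The cycle $F$ visits some $x_i$. It contains no edge $e_j$, since there is no return from $s$. If it is not local, it therefore contains a link from $i$ to some $j\sim i$. Strong connectivity forces $F$ to leave $x_i$ through $a_i$ and to leave $x_j$ through $a_j$. Since $F$ avoids $L_I$, both $i$ and $j$ lie in $I$. This contradicts independence.

Consequently, whenever independent sets $I_1,\dots,I_c$ partition $J$, the template $(\emptyset,\{L_{I_1},\dots,L_{I_c}\},\emptyset)$ accepts exactly the non-local cycles. Apply this to the singletons and to an optimal coloring, and use Lem. 5(b). ∎

**Example.** The size of $T_\Gamma$ is always $N(2N-1)$. If $H$ is bipartite, Lem. 9 compresses it to at most four live-groups and size at most $8N$. If $H$ is complete, the next lemma shows that every equivalent template has size at least $N^2$.

### 3.2. Lower Bounds for Equivalent Templates

An equivalent template may use prohibited edges, co-live edges, and groups unrelated to the sets $L_I$. The next lemma covers all of these.

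**Lemma 10.** *In both games, every template equivalent to $T_\Gamma$ has at least $\chi(\Gamma)$ live-groups that each contain at least $\chi(\Gamma)$ edges.*

*Proof.* Let $\widehat T=(\widehat P,\widehat{\mathbb L},\widehat C)$ be equivalent to $T_\Gamma$. By Lems. 5 and 9, it accepts exactly the non-local cycles.

Let $B_i$ consist of $a_i$ and $(y_i,x_i)$, together with $(y_i,y_i)$ in the game $G_1(H)$. For $j\sim i$, let $Z_{ij}$ consist of $B_i$, a link from $i$ to $j$, the edge $a_j$, and a link from $j$ to $i$. The cycle $Z_{ij}$ is accepted, and $B_i$ is not. Since $i$ has a neighbor $j$ and $B_i\subseteq Z_{ij}$, the cycle $B_i$ avoids $\widehat P\cup\widehat C$. So every $B_i$ violates a group of $\widehat{\mathbb L}$.

Suppose that $B_i$ violates $L\in\widehat{\mathbb L}$. We claim that
$$a_i\notin L,\qquad \mathrm{Out}(y_i)\cap L=\emptyset,\qquad x_i\in\mathrm{src}(L). \tag{2}$$
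The first statement holds because $a_i\in B_i$. In $G_2(H)$, the second holds because $y_i$ does not belong to Even. In $G_1(H)$, the self-loop at $y_i$ is an accepted cycle that avoids $L$, so $y_i\notin\mathrm{src}(L)$. The third statement follows because $B_i$ visits $\mathrm{src}(L)$.

Now let $j\sim i$. The accepted cycle $Z_{ij}$ visits $x_i$, so it contains an edge of $L$. Relay vertices do not belong to Even. By (2), this edge is therefore $a_j$ or an edge leaving $y_j$. This has two consequences.

- The cycle $B_j$ does not violate $L$, since otherwise (2) would hold for $j$.
- The group $L$ has an edge with source in $\{x_j,y_j\}$ for every $j\sim i$, and also one with source $x_i$. Hence $|L|\ge\deg_\Gamma(i)+1$.

Put $\chi=\chi(\Gamma)$, and call a live-group *large* if it has at least $\chi$ edges. Suppose there are at most $\chi-1$ large groups. Whenever $B_i$ violates a large group, use one such group as the color of $i$. By the first consequence, this partial coloring is proper. By the second, every uncolored vertex has degree at most $\chi-2$. We can thus color the remaining vertices one at a time, using $\chi-1$ colors in total. This is a contradiction. ∎

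### 3.3. Inapproximability

**Theorem 11.** *For every $\varepsilon\in(0,1/3)$, given an SG with $m$ edges and a template $T$, it is NP-hard to distinguish the following cases.*

- **Small:** *some conflict-free template equivalent to $T$ has at most $m^{\varepsilon}$ live-groups and size at most $m^{1+\varepsilon}$.*
- **Large:** *every template equivalent to $T$ has at least $m^{1-\varepsilon}$ live-groups that each contain at least $m^{1-\varepsilon}$ edges.*

*This holds even if $m\le5n$ and $T$ has no prohibited or co-live edges. One may additionally require either $V_\triangle=\emptyset$ or $V_\bigcirc=\emptyset$.*

*Proof.* Apply Thm. 7 with $\delta=\varepsilon/2$, and map $H$ to $(G_2(H),T_\Gamma)$.

If $\chi(H)\le h^\delta$, then $\chi(\Gamma)\le N^\delta$ by Lem. 8. Lemma 9 and (1) give the first case.

If $\chi(H)\ge h^{1-\delta}$, then Lem. 8 and (1) give, for large $h$,
$$\chi(\Gamma)\ge \frac{N^{1-\delta}}{1+\ln h}\ge m^{1-\varepsilon}.$$
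Lemma 10 gives the second case. ∎

Applying the theorem with $\varepsilon/4$ shows that both measures are NP-hard to approximate within $m^{1-\varepsilon}$, and hence within $n^{1-\varepsilon}$. This is so whether or not the output must be conflict-free. The small template has $P=C=\emptyset$, so the same gap holds for the live-group component of the element-wise size of [3].

**Theorem 12.** *For every $\varepsilon\in(0,1/2)$, the least size and the least number of live-groups of an equivalent template are NP-hard to approximate within $m^{1/2-\varepsilon}$ in one-player games.*

*Proof.* Apply Thm. 7 with $\delta=\varepsilon/2$, and use $G_1(H)$. By Lems. 9 and 10, the least number of live-groups is $\chi(H)$, and the least size lies between $\chi(H)^2$ and $2h\chi(H)$. Both measures thus have a gap of at least $h^{1-3\delta}/2$. Since $m\le6h^2$, this exceeds $m^{1/2-\varepsilon}$ for large $h$. ∎

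### 3.4. Hard Templates from Büchi Objectives

We now show that the hard templates arise in incremental synthesis. The Büchi objective $\mathsf{GF}\,X$ requires infinitely many visits to $X\subseteq V$.

Suppose that $V_\triangle=\emptyset$ and that Even wins from every vertex. Then the Büchi construction [3, Alg. 5] sets $P=C=\emptyset$ and repeats the following step, starting with the target $X$. Let $A$ be the set of vertices from which all paths reach the target. If no Even edge enters $A$ from outside, stop. Otherwise these edges form a live-group, and $A$ together with their sources becomes the next target. On such templates, composition [3, Alg. 9] takes the union of the sets of live-groups.

In this setting, a template is *almost-sure winning* for an objective if, from every vertex, every pair of strategies that almost surely satisfies the template also almost surely satisfies the objective [3]. A strategy of Even *follows* a template if it satisfies it almost surely from every vertex, against every strategy of Odd.

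**Proposition 13.** *Consider $G_2(H)$ with $V_\triangle=\emptyset$, and let $X$ consist of $s$ and the relay vertices.*

*(a) $T_\Gamma$ is the composition of the templates constructed in [3] for $N$ Büchi objectives.*

*(b) A path satisfies $T_\Gamma$ exactly when it satisfies $\mathsf{GF}\,X$.*

*(c) If $\widehat T$ is almost-sure winning for $\mathsf{GF}\,X$ and is followed by every strategy that follows $T_\Gamma$, then $\widehat T$ is equivalent to $T_\Gamma$.*

*Proof.* Every infinite path visits $s$ or some $x_j$, so Even can force the play into $s$ from every vertex.

(a) Take the target $X_i=V\setminus(\{y_i\}\cup\{x_j:j\in J\})$, which contains $s$. In the first step $A=X_i$, because each $x_j$ has a self-loop and $y_i$ has an edge to $x_i$. The resulting group is $L_{\{i\}}$. In the second step $A=V$, and the construction stops. Composing over $i\in J$ gives $T_\Gamma$.

(b) The cycles that avoid $X$ are exactly the local cycles. Apply Lem. 9.

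(c) Every path is the unique outcome of some pair of strategies. So every path satisfying $\widehat T$ satisfies $\mathsf{GF}\,X$, and hence $T_\Gamma$. Conversely, fix a path satisfying $T_\Gamma$. Let Even copy this path while the history is a prefix of it, and otherwise move to $s$ at the first opportunity. This strategy follows $T_\Gamma$, so it follows $\widehat T$. If Odd also copies the path, that path is the outcome. Therefore it satisfies $\widehat T$. ∎

Thus Thm. 11 also applies if we ask only for a small winning template that loses none of the original strategies.

## 4. Compressing Strategy Templates

Fix an SG, a template $T=(P,\mathbb L,C)$, and either mode. In this section, all cycles are admissible and equivalence refers to the chosen mode. "Accepted" means accepted by $T$.

### 4.1. Valid Groups

For $A\subseteq E$, let $\mathrm{Int}(A)$ be the union of the accepted cycles contained in $A$. It is the union of the members of $\mathrm{Max}(A\setminus(P\cup C),\mathbb L)$, so Lem. 6 computes it.

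Call a group $L$ *valid* if no accepted cycle violates it. Equivalently,
$$\mathrm{src}(L)\cap\mathrm{src}(\mathrm{Int}(E\setminus L))=\emptyset .$$
By Lem. 5(a), every live-group of a template equivalent to $T$ is valid.

**Lemma 14.** *For every $F\subseteq E$, there is a valid group $\Lambda(F)$, disjoint from $F$, that contains all valid groups disjoint from $F$. It is computable in polynomial time. It contains $\mathrm{Out}(v)$ for every $v\in V_\square\setminus\mathrm{src}(F)$.*

*Proof.* Start with $L=E_\square\setminus F$. While $L$ is not valid, remove its edges with source in $\mathrm{src}(\mathrm{Int}(E\setminus L))$. This reaches a valid group within $m$ steps. If $L'\subseteq L$ is valid, then $\mathrm{Int}(E\setminus L)\subseteq\mathrm{Int}(E\setminus L')$, so the step removes no edge of $L'$. The final group is therefore $\Lambda(F)$. The last claim holds because no cycle can violate $\mathrm{Out}(v)$. ∎

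### 4.2. Constructing a Compressed Template

Algorithm 1 rebuilds the live-groups from scratch. It repeatedly takes a largest cycle that still needs to be excluded, and excludes it with the largest valid group. We call the selected cycles $K_1,\dots,K_r$ *critical*.

> **Algorithm 1.** $\mathrm{Compress}(G,T)$
>
> 1. Let $C^\circ$ be the set of Even edges that lie on a cycle avoiding $P$, but on no accepted cycle.
> 2. Set $\mathbb M\leftarrow\emptyset$ and $r\leftarrow0$.
> 3. A *candidate* is a cycle that avoids $P\cup C^\circ$, violates some group of $\mathbb L$, and violates no group of $\mathbb M$.
> 4. While a candidate exists, increase $r$, let $K_r$ be a candidate with the most edges, and add $\Lambda(K_r)$ to $\mathbb M$.
> 5. Return $T^\circ=(P,\mathbb M,C^\circ)$.

**Lemma 15.** *(a) If a cycle avoids $P\cup C^\circ$, it avoids $\widehat P\cup\widehat C$ for every template $(\widehat P,\widehat{\mathbb L},\widehat C)$ equivalent to $T$, including $T$ itself.*

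*(b) If $i<j$ and the cycles $K_i,K_j$ violate the same valid group, they have no common vertex.*

*Proof.* (a) By the definition of $C^\circ$, each Even edge of the cycle lies on an accepted cycle. By Lem. 5(a), that edge is outside $\widehat P\cup\widehat C$.

(b) Suppose that $K_i$ and $K_j$ share a vertex and both violate a valid group $L$. Then $K=K_i\cup K_j$ is a cycle that violates $L$, so it is not accepted. It avoids $P\cup C^\circ$, and hence $P\cup C$ by (a). It must therefore violate a group of $\mathbb L$.

Neither $K_i$ nor $K_j$ violates a group added before step $i$, so neither does $K$. Thus $K$ was a candidate at step $i$. The choice of $K_i$ gives $K_j\subseteq K_i$.

It follows that $K_j$ avoids $\Lambda(K_i)$. By Lem. 14 we have $L\subseteq\Lambda(K_i)$, so $K_j$ visits a source of $\Lambda(K_i)$. Hence $K_j$ violates $\Lambda(K_i)$. This contradicts $K_j$ being a candidate at step $j$. ∎

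**Theorem 16.** *In either mode, Alg. 1 runs in polynomial time and returns a template equivalent to $T$. For every template $\widehat T=(\widehat P,\widehat{\mathbb L},\widehat C)$ equivalent to $T$, each vertex lies on at most $|\widehat{\mathbb L}|$ critical cycles, and*
$$|\mathbb M|\le r\le\sum_{L\in\widehat{\mathbb L}}|\mathrm{src}(L)|\le n\,|\widehat{\mathbb L}|,\qquad |T^\circ|\le 2m\,|\widehat T|.$$

*Proof.* No critical cycle is accepted. By Lems. 5(a) and 15(a), each violates a group of $\widehat{\mathbb L}$. Fix $L\in\widehat{\mathbb L}$. The critical cycles violating $L$ are vertex-disjoint by Lem. 15(b), and each visits $\mathrm{src}(L)$. This proves the bound for each vertex and the bound on $r$.

Taking $\widehat T=T$ shows that there are at most $|T|$ iterations. To perform one, compute $\mathrm{Max}(E\setminus(P\cup C^\circ\cup L),\mathbb M)$ for each $L\in\mathbb L$, and keep the members that visit $\mathrm{src}(L)$. These are candidates, and every candidate is contained in one of them. The set $C^\circ$ is obtained from $\mathrm{Max}(E\setminus P,\emptyset)$ and $\mathrm{Int}(E)$. So the running time is polynomial.

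A cycle accepted by $T$ avoids $P\cup C^\circ$ and violates no valid group, so $T^\circ$ accepts it. Conversely, a cycle accepted by $T^\circ$ avoids $P\cup C$ by Lem. 15(a). It violates no group of $\mathbb L$, because no candidate remains. Lemma 5(b) gives equivalence.

Finally, $P$ and $C^\circ$ are disjoint, so $|T^\circ|\le m+rm\le m(1+|\widehat T|)$. This proves the size bound when $|\widehat T|\ge1$. If $|\widehat T|=0$, all cycles are accepted, so $C^\circ=\emptyset$ and $r=0$. Also $P=\emptyset$ by Lem. 5(c). Hence $|T^\circ|=0$. ∎

Theorem 11 holds with $V_\triangle=\emptyset$, so it applies to both modes. Unless $\mathsf P=\mathsf{NP}$, the exponent in neither ratio can therefore be improved. As in the problem posed in [3], the output is not required to be conflict-free, and Alg. 1 does not guarantee that it is.

## 5. Merging Live-Groups in Markov Decision Processes

In the exact mode, Thm. 11 applies to MDPs. We now show that the almost-sure mode is easier for the number of live-groups. An end component contains *all* successors of its Random vertices. Excluding one vertex behind a random branching thus excludes the edge that leads to it.

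Let $V_\bigcirc=\emptyset$. For $e\in E_\square$, let $R(e)$ be the set of Even vertices reached by a path that starts with $e$ and has only Random inner vertices. An end component containing $e$ visits every vertex of $R(e)$.

> **Algorithm 2.** $\mathrm{CompressMDP}(G,T)$
>
> 1. Run Alg. 1 in the almost-sure mode. Put $U_i=\mathrm{src}(K_i)\cap V_\square$ and $\Lambda_i=\Lambda(K_i)$.
> 2. For each $i$ and each edge $e$ with source in $U_i$ and $R(e)\not\subseteq U_i$, choose one vertex $w(i,e)\in R(e)\setminus U_i$.
> 3. Form an undirected graph $D$ on $\{1,\dots,r\}$. Join $i\neq j$ whenever $U_i\cap U_j\ne\emptyset$ or some $w(i,e)$ lies in $U_j$.
> 4. Color $D$ by first-fit. For each color class $I$, put $M_I=\bigcap_{i\in I}\Lambda_i$.
> 5. Return $(P,\{M_I: I\text{ a color class}\},C^\circ)$.

**Theorem 17.** *Let $G$ be an MDP, and let $k$ be the least number of live-groups in a template almost-surely equivalent to $T$. Algorithm 2 runs in polynomial time and returns an almost-surely equivalent template with at most $2k\sqrt m$ live-groups.*

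*Proof.* The running time follows from Thm. 16. For equivalence, fix a color class $I$. By Thm. 16 and Lem. 5, it suffices to show that an end component violates $M_I$ exactly when it violates $\Lambda_i$ for some $i\in I$.

The sets $U_i$ for $i\in I$ are disjoint. By Lem. 14, $\Lambda_i$ contains every Even edge with source outside $U_i$. Hence:

- for $i\in I$, the groups $M_I$ and $\Lambda_i$ agree on edges with source in $U_i$;
- $M_I$ contains every Even edge with source outside $\bigcup_{i\in I}U_i$.

An end component violating $\Lambda_i$ has all its Even vertices in $U_i$. By the first property, it violates $M_I$.

Conversely, let an end component $F$ violate $M_I$. By the second property, its Even vertices lie in $\bigcup_{i\in I}U_i$. It visits some $u\in\mathrm{src}(M_I)$, say $u\in U_i$ with $i\in I$. Suppose it also visits an Even vertex outside $U_i$. Follow a path in $F$ from $u$ to the first such vertex, and let $e$ be the last Even edge on this path. Then $e$ has its source in $U_i$, and $R(e)\not\subseteq U_i$. So $w(i,e)$ is defined, and $F$ visits it. It therefore lies in $U_j$ for some $j\in I\setminus\{i\}$, contradicting the independence of $I$ in $D$. Thus all Even vertices of $F$ lie in $U_i$, and $F$ violates $\Lambda_i$.

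It remains to bound the number $c$ of colors. If $k=0$, then $r=c=0$. Otherwise, each vertex lies in at most $k$ of the sets $U_i$ by Thm. 16. So there are at most $km$ pairs $(i,e)$ with the source of $e$ in $U_i$. Each pair accounts for at most $k-1$ edges of $D$ through the source of $e$, and at most $k$ through $w(i,e)$. Every edge of $D$ arises in one of these ways. Hence
$$c(c-1)\le 2(2k-1)km\le 2k\sqrt m\,(2k\sqrt m-1),$$
which gives $c\le2k\sqrt m$. ∎

One-player games are MDPs in which the two modes coincide. By Thm. 12, the exponent $1/2$ is therefore optimal unless $\mathsf P=\mathsf{NP}$.

## 6. Comparison with Streett Conditions

We finally drop the restrictions on the form of a live-group. Consider a directed graph with $n$ vertices, with parallel edges allowed, and work in the exact mode. A *Streett pair* is a pair $(R,B)$ of arbitrary edge sets. A cycle *violates* it if it meets $R$ and avoids $B$. A *Streett condition* is a set of pairs, and it accepts the cycles that violate none of them. Two conditions are *equivalent* if they accept the same cycles.

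Up to complementation, finding an equivalent condition with the fewest pairs is the problem of [8] of minimizing Rabin pairs over a deterministic automaton, once unreachable states are removed.

**Theorem 18.** *Given a graph and a Streett condition, let $k$ be the least number of pairs in an equivalent condition.*

*(a) One can compute in polynomial time cycles $K_1,\dots,K_r$ such that $k=\chi(D)$, where $D$ joins two of these cycles if they share a vertex.*

*(b) One can compute in polynomial time an equivalent condition with at most $k\sqrt n$ pairs.*

*(c) For every $\varepsilon\in(0,1/2)$, approximating $k$ within $n^{1/2-\varepsilon}$ is NP-hard.*

*Proof.* (a) As before, let $\mathrm{Int}(K)$ be the union of the accepted cycles in $K$, and call a pair valid if no accepted cycle violates it. For a cycle $K$, put
$$\pi(K)=(K\setminus\mathrm{Int}(K),\ E\setminus K).$$
This pair is valid. Repeatedly select a largest cycle $K_i$ that violates an input pair but none of $\pi(K_1),\dots,\pi(K_{i-1})$. Each selection takes polynomial time as in Thm. 16, with the third rule of Lem. 6 now deleting $Q\cap R$.

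Suppose that $i<j$ and that $K_i,K_j$ share a vertex and violate the same valid pair $(R,B)$. Their union violates $(R,B)$, and hence an input pair, so it was eligible at step $i$. Thus $K_j\subseteq K_i$. Every cycle in $K_i$ avoids $B$, so validity gives $R\cap\mathrm{Int}(K_i)=\emptyset$. Since $K_j$ meets $R$, it violates $\pi(K_i)$, a contradiction.

Every equivalent condition therefore colors $D$ properly, by assigning to each $K_i$ a pair that it violates. So $\chi(D)\le k$, each vertex lies on at most $k$ selected cycles, and the process stops after at most $nk$ steps. At that point, the pairs $\pi(K_i)$ form an equivalent condition.

Conversely, let $I$ be independent in $D$. A cycle contained in $\bigcup_{i\in I}K_i$ is contained in a single $K_i$. Hence the pair
$$\Bigl(\ \bigcup_{i\in I}\bigl(K_i\setminus\mathrm{Int}(K_i)\bigr),\ \ E\setminus\bigcup_{i\in I}K_i\Bigr)$$
is violated by exactly the cycles that violate $\pi(K_i)$ for some $i\in I$. A coloring of $D$ with $c$ colors thus yields an equivalent condition with at most $c$ pairs.

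(b) Each vertex lies on at most $k$ selected cycles, so $D$ has at most $nk(k-1)/2$ edges. First-fit uses $c$ colors with $c(c-1)\le nk(k-1)$. This gives $c\le k\sqrt n$ when $k\ge1$. When $k=0$, the graph $D$ has no vertices.

(c) Given $H$ from Thm. 7, subdivide each edge, and replace each resulting edge by two opposite arcs. This graph has $n\le h^2$ vertices. For $u\in V(H)$, let $S_u$ be the set of arcs incident with $u$. Take the condition $\{(S_u,E\setminus S_u):u\in V(H)\}$. It rejects exactly the cycles contained in some $S_u$. The sets $S_u$ are arc-disjoint cycles with $\mathrm{Int}(S_u)=\emptyset$, so the procedure in (a) selects exactly these cycles. Hence $D\cong H$ and $k=\chi(H)$. With $\delta=\varepsilon/2$, the gap is $h^{1-2\delta}>n^{1/2-\varepsilon}$. ∎

Part (a) also explains the tractable case of [8]. A condition given without an automaton corresponds to $n=1$, where $D$ is a complete graph. Comparing part (b) with Thm. 11 shows that the linear threshold for templates comes from the restricted form of live-groups.

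## 7. Conclusion

We determined the approximability of the template minimization problem of [3] as a function of the number of edges. The ratio $2m$ is achievable, and $m^{1-\varepsilon}$ is NP-hard even for conflict-free compositions of Büchi templates. For the number of live-groups, the threshold is linear in general and $\sqrt m$ for MDPs under almost-sure equivalence.

Three questions remain. For the overall size in MDPs under almost-sure equivalence, our bounds leave the exponent between $1/2$ and $1$. Measured by the number of vertices, the best ratio for the overall size in general games lies between $n^{1-\varepsilon}$ and $O(n^2)$. Finally, we do not know whether the ratio $O(m)$ can be achieved when the output must be conflict-free.
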